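\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[lined,ruled]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\E}{\mathbb{E}}

\title{Scheduling with memory makes selfish load balancing optimal in the long run}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study organizations that repeatedly split divisible loads among shared, geographically distributed servers. A request suffers a communication delay and a congestion delay, and each organization minimizes the delay of its own requests. Equilibria of this game are in general inefficient. We show that the servers can remove the inefficiency over time by changing only the order of the requests. Each server runs weighted round robin, and the weight of an organization is a moving average of its past load on that server. The rule uses no payments, no idle time and no information from outside the server.

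Suppose that congestion is linear, the loads are constant, and the organizations play an equilibrium of each round. Then, $t$ rounds after a warm-up round, the total processing time is at most $1+48/(t+7)$ times the optimum. The bound does not depend on the number of servers, their speeds, the loads or the latencies. The order $1/t$ is tight for this rule.

The rule also withstands far-sighted organizations, which may manipulate their weights and threaten one another. For constant loads and any discount factors below one, if the weights are updated increasingly rarely, then in \emph{every} Nash equilibrium of the repeated game the expected long-run average cost equals the optimum. This holds in every atomic splittable congestion game whose resources can prioritize traffic and have convex, continuously differentiable total delays.
\end{abstract}

\section{Introduction}\label{sec:intro}

Universities, Internet providers and small clouds can pool their servers, so that a member with a peak of demand borrows the capacity of the others. A remote server is useful only if its shorter queue makes up for the longer trip through the network. In such a consortium nobody makes this trade-off for the system as a whole. Each member routes its own requests and ignores the delay they cause to the other members.

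Skowron and Rzadca~\cite{SR12} modeled this situation and analyzed it in two ways. For cooperative organizations, they gave a distributed algorithm that minimizes the total processing time. For selfish organizations, they bounded the price of anarchy, which is the worst ratio of the cost of an equilibrium to the optimal cost. Their bound is close to one when the network is homogeneous and heavily loaded. On an arbitrary network, one can apply the bound $3/2$ for affine atomic splittable congestion games~\cite{CCS09}, which is tight for that class~\cite{RS15}. With nonlinear congestion the loss is much larger. It grows faster than exponentially with the degree of polynomial delays~\cite{RS15}, and as the square root of the number of players for processor-sharing queues~\cite{ABP10}.

We ask whether selfish organizations can be brought to the cooperative optimum on every network. The classical way to do so is to charge tolls. However, there are good reasons to keep money out of a resource-sharing consortium~\cite{SR13}.

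The model of~\cite{SR12} leaves another instrument unused. Its servers process requests in an arbitrary order, treated as random. The order has no effect on the total delay at a server, but it decides who bears this delay. Under the random order, the requests of an organization are spread evenly over the queue. An additional request thus lands, on average, in the middle of the queue, although for the system it is as costly as a request at the end.

We keep the even spreading, but base it on \emph{past} loads. If all the organizations send what they used to send, they get exactly the same delays as under the random order. An additional request, however, now goes to the end of the queue, and a withdrawn request is taken from the end. In a steady state, each organization therefore faces the true marginal cost of each server. The difficulty is to show that the system approaches such a state. Away from it the incentives are wrong. Moreover, an organization may send extra load today to gain weight tomorrow, and repeated games usually have many inefficient equilibria sustained by threats~\cite{FM86}.

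As in~\cite{SR12}, we treat the load as a fluid and the servers as common infrastructure. The servers follow the agreed rule, and the organizations control only the routing. The loads are constant unless stated otherwise.

We prove the following results.
\begin{inparaenum}[(i)]
\item With linear congestion, if the organizations play an equilibrium of each round, including a warm-up round, then the cost in round $t$ is within a factor $1+48/(t+7)$ of the optimum on every network (Theorem~\ref{thm:myopic}). The order $1/t$ is tight for our rule (Proposition~\ref{prop:tight}).
\item With increasingly rare updates, every Nash equilibrium of the discounted repeated game has optimal expected long-run average cost (Theorem~\ref{thm:far}). This holds for all convex, continuously differentiable total delays, also for routing in general graphs, and also when some organizations are no-regret learners. The guarantee concerns the time average of the cost, not its discounted sum.
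\item For organizations that play a pure equilibrium of each round, the rule stays within $1+O(\sqrt\beta)$ of the optimum in the long run when the loads in the model of~\cite{SR12} drift by a small fraction $\beta$ per round. It also converges to the optimum on M/M/1 servers, from any start of finite cost (Section~\ref{sec:ext}).
\end{inparaenum}
To our knowledge, this is the first local rule without payments under which all equilibria are asymptotically optimal on all networks.

\section{Mathematical model}\label{sec:model}

\noindent\textbf{The basic model}\quad
In the model of~\cite{SR12} there are $m$ organizations. Organization $i$ has load $n_i$ and a server of speed $s_i$. It sends $r_{ij}\ge0$ requests to server $j$, where $\sum_j r_{ij}=n_i$, and each of them suffers the latency $c_{ij}\geq 0$, where $c_{ii}=0$. Server $j$ receives the load $l_j=\sum_i r_{ij}$. The total processing time is $\sum_{i,j}c_{ij}r_{ij}+\sum_j l_j^2/(2s_j)$.
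\medskip

\noindent\textbf{The general model}\quad
Our proofs need less structure. There are $m$ organizations and a finite set $S$ of servers. Organization $i$ chooses a vector $r_i=(r_{ij})_{j\in S}$ from a nonempty, compact, convex set $X_i\subset\mathbb{R}_{\ge0}^S$. It bears a communication cost $K_i(r_i)\ge0$, where $K_i$ is continuous and convex. A \emph{profile} is an element $r$ of $\prod_i X_i$, and $r_{-i}$ denotes the choices of all the organizations except $i$.

On server $j$, a request that has $z$ units of load ahead of it is delayed by $h_j(z)$. The function $h_j:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing. For every order of the requests, the total delay on the server is the convex function $H_j(l_j)=\int_0^{l_j}h_j(z)\,dz$. The cost of a profile is
\[
C(r)=\sum_i K_i(r_i)+\sum_j H_j(l_j).
\]
We fix a profile $o$ that minimizes $C$, and we assume that $\OPT=C(o)$ is positive. The servers are \emph{linear} if $h_j(z)=z/s_j$, as in the basic model.

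The general model covers the replication constraints of~\cite{SR12}. It also covers atomic splittable routing with priorities, in the sense of~\cite{FOV08}. There the servers are the edges of a graph, $X_i$ is the set of flows of player $i$, and $H_j(l)/l$ is the average delay on edge $j$.
\medskip

\noindent\textbf{Weighted round robin}\quad
When discussing one server we drop the index $j$. Let $q_i\ge0$ be the weight of organization $i$, and let $L=\sum_i q_i$. We number the requests of $i$ by $x\in(0,r_i]$. If $q_i>0$, request $x$ gets the stamp $x/q_i$, and requests are served in the order of their stamps. Organizations of weight zero are served afterwards, in plain round robin. The load ahead of request $x$ is thus
\begin{equation}\label{eq:pos}
P_i(x)=x+\sum_{k\ne i}\min\Big(r_k,\ \frac{q_k}{q_i}\,x\Big),
\end{equation}
where $0/0=1$ and $q_k/0=\infty$ for $q_k>0$. Note that $P_i$ does not depend on $r_i$, and that multiplying all the weights by a positive constant changes nothing. We will use two bounds that follow directly from~\eqref{eq:pos}:
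\begin{equation}\label{eq:bounds}
P_i(x)\le x+l-r_i,\qquad\qquad P_i(x)\le xL/q_i\quad\text{if } q_i>0 .
\end{equation}
The total delay of $i$ on the server is $W_i(r_i,r_{-i})=\int_0^{r_i}h(P_i(x))\,dx$.

These delays add up to $H(l)$. Indeed, let $F(\sigma)=\sum_k\min(r_k,q_k\sigma)$. After the substitution $x=q_i\sigma$, the delays of the organizations of positive weight add up to $\int_0^\infty h(F(\sigma))F'(\sigma)\,d\sigma=H(F(\infty))$. The same computation for the remaining organizations gives $H(l)-H(F(\infty))$.
\medskip

\noindent\textbf{Problem formulation}\quad
Time is divided into rounds. In each round the servers have weights $q=(q_{ij})$, the organizations choose their vectors simultaneously, and $i$ bears the cost
\[
C_i^q(r)=K_i(r_i)+\sum_j W_{ij}(r_{ij},r_{-i,j}).
\]
We have $\sum_i C_i^q(r)=C(r)$ for all weights. The function $C_i^q$ is continuous in $r$ and convex in $r_i$, so the game of a single round has a pure Nash equilibrium~\cite{Rosen65}. Each server has to choose its weights from the loads that it has received in the past. The goal is that the cost approaches $\OPT$.

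\section{Scheduling algorithm}\label{sec:alg}

The rounds $t=1,2,\ldots$ are grouped into epochs of lengths $D_1,D_2,\ldots$, and the weights change only between epochs (Algorithm~\ref{alg:main}). The initial weights $q^1$ can be any profile. They can be fixed in advance, or they can be the loads observed in a warm-up round.

\begin{algorithm}[h]
\For{$k=1,2,\ldots$}{
  for $D_k$ rounds, run weighted round robin with the weights $(q^k_{ij})_i$\;
  \ForEach{organization $i$}{
    $\bar r_{ij}\leftarrow$ the average load received from $i$ in these rounds\;
    $q^{k+1}_{ij}\leftarrow (q^k_{ij}+\bar r_{ij})/2$\;
  }
}
\caption{Round robin with memory, as run by server $j$.}
\label{alg:main}
\end{algorithm}

Since the sets $X_i$ are convex, the matrix $q^k$ is always a profile. We use its cost $C(q^k)$ as a potential. Note also that the updates of the row $q_i^k$ depend only on the choices of organization $i$.

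\subsection{The guarantee of an organization}

An organization that sends exactly its weights is protected from the others. For a profile $q$ with loads $L_j=\sum_i q_{ij}$, let
\[
V_i(q)=K_i(q_i)+\sum_{j:\,L_j>0}\frac{q_{ij}}{L_j}H_j(L_j).
\]
Clearly $\sum_i V_i(q)=C(q)$.

\begin{lemma}\label{lem:guarantee}
For all profiles $q$ and $r$ we have $C_i^q(q_i,r_{-i})\le V_i(q)$.
\end{lemma}

\begin{proof}
Consider a server on which $i$ has positive weight. By~\eqref{eq:bounds}, its delay there is at most $\int_0^{q_i}h(xL/q_i)\,dx=(q_i/L)H(L)$. To the other servers it sends nothing.
\end{proof}

\subsection{Deviating towards the optimum}

Lemma~\ref{lem:guarantee} implies that an equilibrium of a round costs at most $C(q)$. To obtain progress, we consider the deviations
\[
y_i^\alpha=(1-\alpha)q_i+\alpha o_i\in X_i,\qquad \alpha\in[0,1].
\]
Their cost depends on the profile $r$ that is actually played, which may be far from $q$. We will bound this dependence by
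\[
J(q,r)=C(q)+C(r)-2C\Big(\frac{q+r}{2}\Big)\ge 0 .
\]
This is the amount that the averaging step of Algorithm~\ref{alg:main} wins back.

The next two lemmas concern one server. In them, $q$, $r$ and $o$ are arbitrary nonnegative vectors with sums $L$, $l$ and $O$. The weights are $q$, and we write $y_i=(1-\alpha)q_i+\alpha o_i$ and $J_H(L,l)=H(L)+H(l)-2H(\frac{L+l}{2})$.

\begin{lemma}\label{lem:linear}
On a linear server, for every $\alpha\in[0,\frac12]$,
\[
\sum_i W_i(y_i,r_{-i})\le(1-\alpha)H(L)+(\alpha+6\alpha^2)H(O)+J_H(L,l).
\]
\end{lemma}

\begin{proof}
We may assume that the speed is $1$. Then $H(z)=z^2/2$ and $J_H(L,l)=(L-l)^2/4$. Let $u_i=(1-\alpha)q_i$, $U=(1-\alpha)L$, $z_i=\alpha o_i$ and $d_i=\max(u_i-r_i,0)$. We call $i$ \emph{small} if $u_i\le U/2$.

First we count the delay of the first $u_i$ requests of each organization. For $u_i>0$ and $\sigma\in(0,1]$, formula~\eqref{eq:pos} gives
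\[
P_i(\sigma u_i)=\sigma U-\sum_{k\ne i}\max(\sigma u_k-r_k,0).
\]
For $u_k>0$ we have $\int_0^1\max(\sigma u_k-r_k,0)\,d\sigma=d_k^2/(2u_k)$, and for $u_k=0$ we have $d_k=0$. Hence
\begin{equation}\label{eq:first}
\sum_i\int_0^{u_i}P_i(x)\,dx=\frac{U^2}{2}-\sum_{k:\,u_k>0}(U-u_k)\frac{d_k^2}{2u_k}\le\frac{U^2}{2}-\sum_{k\text{ small}}\frac{d_k^2}{2}.
\end{equation}

Next we count the remaining $z_i$ requests, using~\eqref{eq:bounds}. If $i$ is small, then $P_i(u_i+x)\le l+d_i+x$. The delay of these requests is then at most
\[
z_il+z_id_i+z_i^2/2\le z_il+z_i^2+d_i^2/2 .
\]
If $i$ is not small, then $P_i(u_i+x)\le (u_i+x)U/u_i\le U+2x$, and the delay is at most $z_iU+z_i^2$. When we add these bounds to~\eqref{eq:first}, the terms $d_i^2/2$ cancel. We get
\[
\sum_i W_i(y_i,r_{-i})\le\frac{(1-\alpha)^2L^2}{2}+\alpha O\max(L,l)+\alpha^2O^2 .
\]

The middle term is at most $\alpha OL+\alpha O|l-L|\le\alpha OL+\alpha^2O^2+J_H(L,l)$. Moreover,
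\[
\frac{(1-\alpha)^2L^2}{2}+\alpha OL=(1-\alpha)H(L)+\alpha H(O)+\frac{\alpha^2L^2}{2}-\frac{\alpha(L-O)^2}{2}.
\]
Since $L^2\le2O^2+2(L-O)^2$ and $\alpha\le\frac12$, the last two terms add up to at most $\alpha^2O^2$. The three error terms together give $3\alpha^2O^2=6\alpha^2H(O)$.
\end{proof}

\begin{lemma}\label{lem:general}
Fix a continuous nondecreasing function $h\geq 0$ and numbers $N,\gamma>0$. For every sufficiently small $\alpha>0$, the inequality
\[
\sum_i W_i(y_i,r_{-i})\le(1-\alpha)H(L)+\alpha H(O)+\alpha\gamma+J_H(L,l)
\]
holds whenever $L,l,O\le N$. The threshold for $\alpha$ depends only on $h$, $N$ and $\gamma$.
\end{lemma}

\begin{proof}
As in Lemma~\ref{lem:guarantee}, the first $(1-\alpha)q_i$ requests of the organizations have total delay at most $H((1-\alpha)L)$. We bound the positions of the remaining requests by~\eqref{eq:bounds}. If $q_i>\sqrt\alpha L$, then $P_i(y_i)\le y_iL/q_i\le L+\sqrt\alpha N$. Otherwise $P_i(y_i)\le l+y_i\le l+2\sqrt\alpha N$. Therefore
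\[
\sum_i W_i(y_i,r_{-i})\le H((1-\alpha)L)+\alpha O\,h\big(\max(L,l)+2\sqrt\alpha N\big).
\]
Let $\omega$ be the largest increase of $h$ over a subinterval of $[0,3N]$ of length $2\sqrt\alpha N$. Then
\begin{align*}
H((1-\alpha)L)&\le H(L)-\alpha L\,(h(L)-\omega),\\
h\big(\max(L,l)+2\sqrt\alpha N\big)&\le h(L)+|h(l)-h(L)|+\omega .
\end{align*}
By convexity, $(O-L)h(L)\le H(O)-H(L)$. It follows that
\[
\sum_i W_i(y_i,r_{-i})\le(1-\alpha)H(L)+\alpha H(O)+2\alpha N\omega+\alpha N|h(l)-h(L)| .
\]
By uniform continuity, $2N\omega\le\gamma/2$ for small $\alpha$. If $N|h(l)-h(L)|<\gamma/2$, we are done.

The remaining pairs $(L,l)\in[0,N]^2$ form a compact set. The continuous function $J_H$ is positive on this set, because $J_H(L,l)=0$ forces $H$ to be affine between $L$ and $l$, and then $h(L)=h(l)$. Thus $J_H\ge\kappa$ on this set, for some $\kappa>0$. Once $\alpha Nh(N)\le\kappa$, the term $\alpha N|h(l)-h(L)|$ is at most $J_H(L,l)$ there.
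\end{proof}

We say that a pair $(\alpha,\eta)$ is \emph{admissible} if all profiles $q$ and $r$ satisfy
\begin{equation}\label{eq:key}
\sum_i C_i^q(y_i^\alpha,r_{-i})\le(1-\alpha)C(q)+\alpha(\OPT+\eta)+J(q,r).
\end{equation}

\begin{proposition}\label{prop:key}
For every $\eta>0$ there is $\alpha>0$ such that $(\alpha,\eta)$ is admissible. If the servers are linear, then $(\alpha,6\alpha\OPT)$ is admissible for every $\alpha\in[0,\frac12]$. The pair $(0,0)$ is always admissible.
\end{proposition}

\begin{proof}
Convexity of the functions $K_i$ gives $K_i(y_i^\alpha)\le(1-\alpha)K_i(q_i)+\alpha K_i(o_i)$ and $\sum_jJ_{H_j}(L_j,l_j)\le J(q,r)$. For the first claim, sum Lemma~\ref{lem:general} over the servers, with $\gamma=\eta/|S|$ and with $N$ an upper bound on all possible loads. For the second claim, sum Lemma~\ref{lem:linear}. The third claim follows from Lemma~\ref{lem:guarantee}.
\end{proof}

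\subsection{Progress in one epoch}

We now isolate the property of selfish behavior that we need. The play may be random. When we discuss epoch $k$, we write $q=q^k$, and $r$ is the profile played in a uniformly random round of this epoch. The expectation $\E_k$ is over both the whole play and the choice of the round.

Let $\theta\in(0,1]$ and $\varepsilon\geq0$. Organization $i$ is \emph{$(\theta,\varepsilon)$-stable} in epoch $k$ if for every $\alpha\in[0,1]$,
\begin{equation}\label{eq:stable}
\E_k\,C_i^q(r)\le\theta\,\E_k\,C_i^q(y_i^\alpha,r_{-i})+(1-\theta)\,\E_k\,V_i(q)+\varepsilon .
\end{equation}
Let $G_k=\E\,C(q^k)-\OPT\geq0$.

\begin{lemma}\label{lem:epoch}
Suppose that all the organizations are $(\theta,\varepsilon_k)$-stable in epoch $k$, and that $(\alpha,\eta)$ is admissible. Then
\begin{align}
\E_k\,C(r)&\le\OPT+G_k+m\varepsilon_k,\label{eq:cost}\\
2G_{k+1}&\le(2-\theta\alpha)G_k+\theta\alpha\eta+m\varepsilon_k.\label{eq:rec}
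\end{align}
If stability holds in every epoch, with a fixed $\theta$ and with $\varepsilon_k\to0$, then $\E_k\,C(r)\to\OPT$.
\end{lemma}

\begin{proof}
For~\eqref{eq:cost}, sum~\eqref{eq:stable} over $i$ with $\alpha=0$ and apply Lemma~\ref{lem:guarantee}. For~\eqref{eq:rec}, sum~\eqref{eq:stable} over $i$ and apply~\eqref{eq:key}:
\[
\E_k\,C(r)\le(1-\theta\alpha)\E\,C(q)+\theta\alpha(\OPT+\eta)+\theta\,\E_kJ(q,r)+m\varepsilon_k .
\]
The profile $q^{k+1}$ is the average of $(q+r)/2$ over the rounds of the epoch. Since $C$ is convex,
\[
2\,\E\,C(q^{k+1})\le\E\,C(q)+\E_k\,C(r)-\E_kJ(q,r).
\]
As $\theta\le1$ and $J\ge0$, these two inequalities imply~\eqref{eq:rec}.

For the last claim, fix $\eta>0$ and take $\alpha>0$ from Proposition~\ref{prop:key}. Then~\eqref{eq:rec} gives $\limsup_kG_k\le\eta$. Since $\eta$ is arbitrary, $G_k\to0$, and~\eqref{eq:cost} completes the proof.
\end{proof}

\section{Selfish organizations}\label{sec:selfish}

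\subsection{Myopic organizations}

We call the play \emph{myopic} if in every round, conditionally on the past, no organization can lower its expected cost in that round by switching to a fixed vector. This includes pure, mixed, correlated and coarse correlated equilibria, chosen arbitrarily in each round. The profile played in round $t$ is denoted by $r^t$.

\begin{theorem}\label{thm:myopic}
Let $D_k=1$ for all $k$, and let the play be myopic. Then $\E\,C(r^t)\le\E\,C(q^1)$ for all $t$, and $\E\,C(r^t)\to\OPT$. If the servers are linear and $\E\,C(q^1)\le7\,\OPT$, then for every $t\ge1$,
\[
\E\,C(r^t)\le\Big(1+\frac{48}{t+7}\Big)\OPT .
\]
For linear servers, the condition on $q^1$ holds whenever $q^1$ results from myopic play in a warm-up round, run with arbitrary weights or with the random order.
\end{theorem}

\begin{proof}
The vector $y_i^\alpha$ is determined by the past, so all the organizations are $(1,0)$-stable. By~\eqref{eq:rec} with $\alpha=0$, the sequence $G_t$ is nonincreasing. The first two claims now follow from Lemma~\ref{lem:epoch}.

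Let the servers be linear, and put $g_t=G_t/\OPT\le g_1\le6$. We apply~\eqref{eq:rec} with $\alpha=g_t/12\le\frac12$ and $\eta=6\alpha\OPT$:
\[
g_{t+1}\le g_t-\frac{\alpha g_t}{2}+3\alpha^2=g_t-\frac{g_t^2}{48}.
\]
As long as $g_{t+1}>0$, this gives $1/g_{t+1}\ge1/g_t+1/48$. Hence $g_t\le48/(t+7)$, and~\eqref{eq:cost} gives the bound.

Finally, let $r$ be the profile of the warm-up round. Under either order, an organization that switches to $o_i$ has delay at most $(o_{ij}l_j+o_{ij}^2/2)/s_j$ on server $j$. With $O_j=\sum_i o_{ij}$, the sum of these delays over $i$ is at most
\[
\frac{O_jl_j+O_j^2/2}{s_j}\le\frac12H_j(l_j)+3H_j(O_j).
\]
Myopic play thus satisfies $\E\,C(r)\le\frac12\E\,C(r)+3\,\OPT$, that is, $\E\,C(r)\le6\,\OPT$.
\end{proof}

In particular, a myopic consortium that is in an equilibrium of the game of~\cite{SR12} can switch to Algorithm~\ref{alg:main} with its current loads as weights. Its expected total cost then never exceeds the old one.

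\begin{proposition}\label{prop:tight}
For every $t\geq1$ there is an instance with two organizations and one linear server, and a play satisfying all the assumptions of Theorem~\ref{thm:myopic}, in which $C(r^t)\ge(1+\frac1{16t})\OPT$.
\end{proposition}

\begin{proof}
Let $\xi=1/(2t)$. The server has speed $1$. Let $X_1=X_2=[0,1]$, $K_1(r_1)=1-r_1$ and $K_2(r_2)=(1-\xi)(1-r_2)$. These costs describe sending the rest of a unit load to a distant server without congestion. We have $C(r)=l^2/2-l+2-\xi+\xi r_2$, so $\OPT=3/2-\xi$. We start from $q^1=(\frac12,\frac12)$.

For the weights $(1-w,w)$ with $0<w\leq\frac12$, let $r_2=(1-\xi)w$ and $r_1=1-r_2$. By~\eqref{eq:pos}, $P_1(r_1)=1$ and $P_2(r_2)=1-\xi$. The cost of each organization thus has derivative zero in its own load, and $r$ is a Nash equilibrium. The next weights again sum to one, and $w$ is multiplied by $1-\xi/2$. In round $t$ we have $w=\frac12(1-\xi/2)^{t-1}\ge3/8$, and so $r_2\ge3/16$. Therefore $C(r^t)-\OPT=\xi r_2\ge3/(32t)\geq\OPT/(16t)$.
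\end{proof}

\subsection{Far-sighted and learning organizations}

We now consider the whole repeated game. A strategy chooses a vector in each round, possibly at random, as a function of the earlier observations. An organization knows its initial weights and remembers its own moves. Its other observations are arbitrary, and may include all the past moves and public random signals.

Organization $i$ is \emph{far-sighted} with discount factor $\delta_i\in(0,1)$ if its strategy minimizes the expectation of $\sum_t\delta_i^t\cdot(\text{cost of $i$ in round $t$})$, given the strategies of the others. In a Nash equilibrium of the repeated game all the organizations are far-sighted.

Such an organization may forgo a profitable deviation for fear of punishment. Lemma~\ref{lem:guarantee} limits every punishment: for the rest of the epoch, the deviator can hold its cost at $V_i(q)$. These limits add up to exactly the potential $C(q)$. For this reason threats can slow the descent, but cannot stop it.

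Let $M$ be an upper bound on the cost of an organization in one round, over all profiles and all weights. It is finite because the sets $X_i$ are compact.

\begin{lemma}\label{lem:far}
Let $i$ be far-sighted, and let $0<\theta\le1-\delta_i$. Then $i$ is $\big(\theta,\frac{2M}{\theta D_k}\big)$-stable in every epoch $k$.
\end{lemma}

\begin{proof}
Fix $k$ and $\alpha$, and write $\delta=\delta_i$, $D=D_k$ and $q=q^k$. Renumber the rounds so that the epoch consists of the rounds $1,\ldots,D$. For every $\tau\ge1$, let $a_\tau$ be the expected cost of $i$ in round $\tau$, and let
\[
A_\tau=(1-\delta)\sum_{u\ge0}\delta^ua_{\tau+u}\in[0,M].
\]
For $\tau\le D$, let $b_\tau=\E\,C_i^q(y_i^\alpha,r^\tau_{-i})$, and let $v=\E\,V_i(q)$.

Consider the following strategy of $i$. Before round $\tau$ it agrees with the actual strategy. In round $\tau$ it plays $y_i^\alpha$ with probability $\theta/(1-\delta)$, using an independent coin, and plays $q_i$ otherwise. In all later rounds it plays $q_i$.

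This change affects neither the costs before round $\tau$ nor the joint distribution of $q$ and $r_{-i}^\tau$. The weights remain $q$ until round $D$. So, however the others react, Lemma~\ref{lem:guarantee} applies whenever $i$ plays $q_i$ in the epoch. After the epoch, each round costs at most $M$. Since the change is not profitable,
\begin{align*}
A_\tau&\le\theta b_\tau+(1-\delta-\theta)v+(\delta-\delta^{D-\tau+1})v+\delta^{D-\tau+1}M\\
&\le\theta b_\tau+(1-\theta)v+\delta^{D-\tau+1}M .
\end{align*}
From $A_\tau=(1-\delta)a_\tau+\delta A_{\tau+1}$ we get $a_\tau=A_\tau+\frac{\delta}{1-\delta}(A_\tau-A_{\tau+1})$. The differences telescope, and so
\[
\sum_{\tau=1}^Da_\tau\le\sum_{\tau=1}^DA_\tau+\frac{\delta M}{1-\delta}\le\theta\sum_{\tau=1}^Db_\tau+(1-\theta)Dv+\frac{2\delta M}{1-\delta}.
\]
Dividing by $D$ and using $\delta/(1-\delta)\leq1/\theta$ gives~\eqref{eq:stable}.
\end{proof}

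We also allow organizations that do not know the game. The \emph{regret} of $i$ in an epoch is its average cost in the epoch, minus the average cost of the best fixed vector against the same moves of the others. We call $i$ a \emph{learner} if its expected regret in epoch $k$ is bounded from above by a sequence that tends to zero. In the basic model with growing epochs, online gradient descent~\cite{Zinkevich03}, restarted in each epoch, is a learner. The gradient that it needs consists of the response times $c_{ij}+h_j(P_{ij}(r_{ij}))$ of the last request on each server, or of a probe request on a server that it does not use.

\begin{theorem}\label{thm:far}
Consider the general model with $D_k=k^2$. Suppose that each organization is far-sighted, with any discount factor in $(0,1)$, or is a learner. Then
\[
\lim_{T\to\infty}\frac1T\sum_{t=1}^T\E\,C(r^t)=\OPT .
\]
In particular, this holds in every Nash equilibrium of the discounted repeated game. In such an equilibrium with linear servers, the average exceeds $\OPT$ by $O(T^{-1/3})$, where the constant depends on the instance and on the discount factors.
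\end{theorem}

\begin{proof}
Let $\theta$ be the minimum of $1-\delta_i$ over the far-sighted organizations, or $\theta=1$ if there are none. By Lemma~\ref{lem:far}, these organizations are $(\theta,O(k^{-2}))$-stable in epoch $k$. For a learner, we apply the regret bound to the vectors $y_i^\alpha$ and $q_i$, and combine the two inequalities with the coefficients $\theta$ and $1-\theta$. By Lemma~\ref{lem:guarantee}, the learner is $(\theta,o(1))$-stable. Lemma~\ref{lem:epoch} now shows that $e_k=\E_k\,C(r)-\OPT$ tends to zero.

No round costs less than $\OPT$. If round $T$ belongs to epoch $K\geq2$, then $T\ge(K-1)^3/3$, and hence
\begin{equation}\label{eq:avg}
0\le\frac1T\sum_{t=1}^T\E\,C(r^t)-\OPT\le\frac{3}{(K-1)^3}\sum_{k=1}^Kk^2e_k .
\end{equation}
The right-hand side tends to zero.

Now let the servers be linear and all the organizations far-sighted. For $k\ge8/\theta$ we use~\eqref{eq:rec} with $\alpha=4/(\theta k)$ and $\eta=6\alpha\OPT$. This gives $G_{k+1}\le(1-2/k)G_k+B/k^2$ for a constant $B$. Thus $k(k-1)G_{k+1}\le(k-1)(k-2)G_k+B$, and $G_k=O(1/k)$. By~\eqref{eq:cost}, $e_k=O(1/k)$. The right-hand side of~\eqref{eq:avg} is then $O(1/K)$, and $T\leq K^3$.
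\end{proof}

The servers do not need to know the discount factors. As for the existence of equilibria, suppose that $q^1$ is fixed and gives each organization a positive weight on each server that it can use. These weights stay positive, so the costs are continuous functions of the history. If all past moves and a public random signal are observed, an equilibrium then exists by the theorem of Harris, Reny and Robson on continuous games with compact action sets~\cite{HRR95}.

\section{Extensions: changing loads; nonlinear servers; participation}\label{sec:ext}

\subsection{Changing loads}

With short epochs the weights forget the distant past, so the system can follow a moving optimum. Let $n^t$ be the vector of loads in round $t$, and let $\OPT_t$ be the optimal cost for these loads.

\begin{proposition}\label{prop:drift}
Consider the basic model with $D_k=1$, and let $q^1$ be a profile for $n^1$. Suppose that $0<\beta<1/72$ and that $(1-\beta)n_i^t\le n_i^{t+1}\le n_i^t/(1-\beta)$ for all $i$ and $t$. If every $r^t$ is a pure Nash equilibrium of its round, then
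\[
\limsup_{t\to\infty}\frac{C(r^t)}{\OPT_t}\le\frac{1+6\sqrt{2\beta}}{1-6\sqrt{2\beta}} .
\]
\end{proposition}

\begin{proof}
Let $\alpha=\sqrt{2\beta}<1/6$. By induction, $\sum_jq^t_{ij}\ge(1-2\beta)n_i^t$. Indeed, if this holds for $t$, then $\sum_jq_{ij}^{t+1}\ge(1-\beta)n_i^t\ge(1-\beta)^2n_i^{t+1}$.

The weights $\hat q=q^t/(1-2\beta)$ produce the same order as $q^t$. Let $o$ be optimal in round $t$. The vectors $\hat q_i$ and $(1-\alpha)\hat q_i+\alpha o_i$ have sums at least $n_i^t$. Scaling them down makes them feasible and does not increase their cost to $i$. In the basic model, the proofs of Lemma~\ref{lem:guarantee} and of the linear case of Proposition~\ref{prop:key} apply to any nonnegative matrix of weights. Therefore $C(r^t)\le C(\hat q)$ and
\[
C(r^t)\le(1-\alpha)C(\hat q)+(\alpha+6\alpha^2)\OPT_t+J(\hat q,r^t).
\]
Since $C$ is nondecreasing in each coordinate,
\[
2C(q^{t+1})\le2C\Big(\frac{\hat q+r^t}{2}\Big)\le(2-\alpha)C(\hat q)+(\alpha+6\alpha^2)\OPT_t .
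\]
For $\lambda\ge1$ we have $C(\lambda r)\le\lambda^2C(r)$. This also implies $\OPT_{t+1}\ge(1-\beta)^2\OPT_t$. Put $R_t=C(q^t/(1-2\beta))/\OPT_t$. As $(1-2\beta)^2(1-\beta)^2\ge1-6\beta=1-3\alpha^2$, we obtain
\[
(1-3\alpha^2)R_{t+1}\le(1-\alpha/2)R_t+\alpha/2+3\alpha^2 .
\]
For $\alpha<1/6$ this recurrence is a contraction with the fixed point $(1+6\alpha)/(1-6\alpha)$. Finally, $C(r^t)/\OPT_t\le R_t$.
\end{proof}

\subsection{Polynomial delays and queues}

For polynomial delays, the speed of convergence is again independent of the network.

\begin{proposition}\label{prop:poly}
For every integer $p\geq1$ and every $\varepsilon>0$ there is $\kappa>0$ with the following property. If all the $h_j$ are polynomials of degree at most $p$ with nonnegative coefficients, $D_k=1$, and the play is myopic, then
\[
\E\,C(r^t)\le(1+\varepsilon)\OPT+(1-\kappa)^{t-1}\E\,C(q^1).
\]
\end{proposition}

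\begin{proof}
Define $\zeta$ by $1-3\zeta=1/(1+\varepsilon)$. Apply Lemma~\ref{lem:general} to $h(z)=z^a$ for $a=0,\ldots,p$, with $N=1$ and $\gamma=\zeta/(p+1)\leq\zeta H(1)$. Choose one $\alpha>0$ that works for all these $a$. Rescaling the loads so that $\max(L,l,O)=1$ shows that the lemma holds for all loads, with $\gamma$ replaced by $\zeta(H(L)+H(l)+H(O))$. This inequality is linear in $h$, so it holds for every $h_j$.

Consequently,~\eqref{eq:key} holds with $\eta$ replaced by $\zeta(C(q)+C(r)+\OPT)$. By~\eqref{eq:cost}, the expectation of this quantity is at most $3\zeta\,\E\,C(q)$. The proof of Lemma~\ref{lem:epoch} then gives
\[
2\,\E\,C(q^{t+1})\le\Big(2-\frac{\alpha}{1+\varepsilon}\Big)\E\,C(q^t)+\alpha\OPT .
\]
The claim follows from~\eqref{eq:cost}, with $\kappa=\alpha/(2+2\varepsilon)$.
\end{proof}

The algorithm can also run on M/M/1 servers, where loads are arrival rates. A request of $i$ gets a uniformly random number $x\in(0,r_i]$, and the order of Section~\ref{sec:model} is used as a preemptive priority. The requests of the highest priorities, of total rate $z$, form an M/M/1 queue of their own. Thus $H_j(z)=z/(s_j-z)$ and $h_j(z)=s_j/(s_j-z)^2$ for $z<s_j$. Both functions are infinite for $z\ge s_j$, so this case needs a separate argument.

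\begin{proposition}\label{prop:mm1}
Consider M/M/1 servers, $D_k=1$, and a profile $q^1$ of finite cost. If all earlier rounds were played in pure Nash equilibria, then the current round has a pure Nash equilibrium. Every sequence of such equilibria satisfies $C(r^t)\to\OPT$.
\end{proposition}

\begin{proof}
Choose $b_j<s_j$ with $H_j(b_j)>C(q^1)$, and consider the truncated instance with delays $h_j(\min(z,b_j))$. In either instance, a profile of cost at most $C(q^1)$ has $l_j<b_j$ for all $j$. The individual costs of the two instances coincide in a neighborhood of such a profile. In particular, the two instances have the same optimum.

Suppose that $C(q^t)\le C(q^1)$. By Lemma~\ref{lem:guarantee}, an equilibrium of round $t$ in either instance costs at most $C(q^t)$. Individual costs are convex in the organization's own vector, so being an equilibrium is a local property. Hence the two instances have the same equilibria in round $t$. By convexity, $C(q^{t+1})\le C(q^1)$, and the argument continues by induction. Both claims now follow from the corresponding facts for the truncated instance (Section~\ref{sec:model} and Theorem~\ref{thm:myopic}).
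\end{proof}

\subsection{Participation}

A lightly loaded organization may lose by admitting foreign requests to its server. In the basic model this can be prevented. Let server $j$ reserve its first $n_j$ positions for its owner, and schedule the other organizations behind them by Algorithm~\ref{alg:main}. Unlike the original rule, this variant needs to know $n_j$, and it idles if the owner leaves reserved positions unused.

\begin{proposition}\label{prop:ir}
Suppose that $c_{ik}\le c_{ij}+c_{jk}$ for all $i,j,k$. Then Theorems~\ref{thm:myopic} and~\ref{thm:far} hold for the variant with reservations, with the same value of $\OPT$ and with costs that include the waiting caused by idling. Moreover, the expected cost of organization $i$ is at most its stand-alone cost $n_i^2/(2s_i)$. This holds in every round of myopic play, and for the discounted average cost if $i$ is far-sighted.
\end{proposition}

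\begin{proof}
The variant is an instance of the general model with linear servers. Server $j$ is replaced by two servers of speed $s_j$. One is available only to $j$. The other is available to each $i\neq j$, at latency $c_{ij}+n_j/s_j$. In this instance a profile costs
\[
C(r)+\sum_j(n_j-r_{jj})(l_j-r_{jj})/s_j\ \ge\ C(r).
\]
It suffices to find a minimizer of $C$ in which no server both sends and receives load (compare~\cite[Lemma~1]{SR14}). Take a minimizer with the largest $\sum_jr_{jj}$. Suppose that $r_{ij},r_{jk}>0$ for some $i,k\ne j$. Decrease both by a small amount, and increase $r_{jj}$ and $r_{ik}$ by the same amount. The loads stay the same, the cost does not grow, and $\sum_jr_{jj}$ grows. This is a contradiction, so both instances have the same optimum.

Finally, by keeping all its load, $i$ secures the cost $n_i^2/(2s_i)$ in every round.
\end{proof}

\section{Related work}\label{sec:related}

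The basic model is due to Skowron and Rzadca~\cite{SR12}. They later extended the cooperative algorithm to general load functions~\cite{SR14}, and studied fair scheduling in consortia without money~\cite{SR13}. Their selfish game is an atomic splittable congestion game. The price of anarchy of such games was bounded by Cominetti, Correa and Stier-Moses~\cite{CCS09} and determined by Roughgarden and Schoppmann~\cite{RS15}. In these works all the users of a resource see its average delay.

Improving equilibria by local scheduling policies is the subject of coordination mechanisms~\cite{CKN09}. Cole et al.~\cite{CCGMO15} obtain constant factors for the weighted sum of completion times. Farzad, Olver and Vetta~\cite{FOV08} study routing with priorities. For nonatomic players their price of anarchy is one on parallel links, but it is four for linear delays in multicommodity networks. The observation that the last request in a queue bears the marginal social cost underlies their result on parallel links, as it does ours.

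Weighted round robin and its isolation guarantee (Lemma~\ref{lem:guarantee}) are standard~\cite{PG93}. In economics, this order is a weighted form of serial cost sharing~\cite{MS92,Friedman02}. Shenker~\cite{Shenker95} showed, for a single queue with elastic demands, that no service discipline based on the current rates guarantees efficient equilibria. The worst-case losses of such memoryless rules are quantified in~\cite{Moulin08,MR09,HM11}. Our steady states are efficient and share the delay in proportion to usage, like the proportional solution of Roemer and Silvestre~\cite{RS93}.

The closest work that we know is by Marden and Wierman~\cite{MW13}. They add a state, a priority order, to local budget-balanced sharing rules for submodular welfare. This makes the \emph{best} equilibrium optimal, while the guarantee for the worst equilibrium remains a factor of two. Our results are for divisible loads, and they cover all equilibria, including those of far-sighted players. Two older ideas are also related. Smith~\cite{Smith80} gave a local policy for green times at road junctions that maximizes the capacity of a network under selfish route choice. Vogelsang and Finsinger~\cite{VF79} used the quantities of the previous period as weights in regulating a monopoly.

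With money, the optimum can be enforced by tolls~\cite{Swamy12}, and tolls can be learned by observing equilibria~\cite{BLSS14}. Li, Skopalik and Uetz~\cite{LSU26} reach a price of anarchy of one by selling priority, with fees computed from the optimal flow. Algorithm~\ref{alg:main} charges nothing, and no server computes the optimum.

Inequality~\eqref{eq:key} is a variant of smoothness~\cite{Roughgarden15} in which the deviation mixes the optimum with the state of the mechanism. The resulting recurrence is the one known from the Frank--Wolfe method~\cite{FW56}. Slow adaptation as a defense against a discounting agent is used in repeated auctions~\cite{ARS13}. With many agents one must also deal with mutual threats, which is the role of Lemma~\ref{lem:far}. Guarantees for individual players are used to bound all the equilibria of a repeated auction with virtual money in~\cite{Csoka26}.

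\section{Conclusions}

Selfish load balancing loses efficiency when an organization can enlarge its share of a server at once by sending more requests. If the shares follow the past loads instead, the loss vanishes over time. For constant loads and linear servers, myopic organizations come within a factor $1+\varepsilon$ of the optimum in $O(1/\varepsilon)$ rounds on every network. With growing epochs, the long-run average cost is optimal in every Nash equilibrium of the discounted game, for all delay functions of our general model. Each server stores only a weight and a running average for each of its users.

Several questions remain open. Theorem~\ref{thm:far} fixes the discount factors and then lets time grow, so it does not bound the cost of the early rounds, and it does not cover organizations that do not discount. Its rate depends on the instance. We do not know whether another local rule converges faster than $1/t$ for myopic organizations. Finally, our analysis of changing loads assumes a slow drift. It would be useful to know how much memory can help when the loads are bursty.

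\end{document}
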